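# A Dichotomy for Two-Stage Robust Optimization with a Fixed Library of Recourse Blocks and Independent Local Scenarios

Claude

*Autonomous unpublished manuscript*

This paper asks which block-diagonal recourse structures allow a two-stage robust problem with exponentially many scenarios to be solved by polynomially many mixed-integer programs. We assume that the first-stage variables and the uncertain parameters have fixed finite domains, that the parameters vary independently, and that the weighted blocks come from a fixed finite library in which arguments may be set to constants. We prove that a decidable condition splits all such libraries into two classes. In the first class, deleting dominated first-stage choices and dualizing the linear programming relaxation of the inner maximization gives an optimal first-stage decision on every instance. This holds even when the inner problem is NP-hard and its relaxation is inexact. In the second class, the problem is $\Sigma_2^p$-complete. If costs are nonnegative, it then has no approximation scheme with a mixed-integer programming oracle unless the polynomial hierarchy collapses. The main tool is an invariance theorem for the additive integrality gap, which strengthens the Thapper–Živný dichotomy for languages with constants. For libraries whose blocks are always feasible, we also prove that the multi-stage problem either always has an optimal static policy or is PSPACE-complete.

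*Key words:* Two-stage robust optimization, integer programming, valued constraint satisfaction, polynomial hierarchy.

## 1. Introduction

Robust optimization models are usually solved by reducing them to deterministic ones. If the worst-case problem is a linear program, duality gives a single compact model. If the uncertain parameters are discrete and recourse is allowed, the worst-case problem is typically NP-hard. Exact methods then generate scenarios one at a time and may solve exponentially many mixed-integer programs (MIPs).

Hashemi Doulabi et al. (2021) showed that a block-diagonal recourse matrix reduces the min-max-min problem to a min-max problem. They solved the latter by a Benders algorithm whose iteration bound grows with the number of scenarios. They also proposed a heuristic that relaxes the inner maximization, dualizes it and adds cuts. Their work raises the question of which blocks allow the remaining exponential dependence to be removed, by any method. They also suggested the multi-stage case as a research direction.

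In this work we study both questions for models built from a fixed finite library of blocks. Variables have finite domains and may be fixed to constants. Each uncertain parameter selects its local scenario independently of the others, and different blocks may share parameters. The library is otherwise arbitrary. It may contain continuous or integer recourse, infeasible blocks and hard first-stage constraints.

Our main result, Theorem 2, is that the relax-and-dualize heuristic is universal in this setting. After a domination step, and without any cuts, it either finds an optimal first-stage decision on all instances of a library, or the library is $\Sigma_2^p$-complete. One instance on which the method fails is therefore a hardness proof. Unless the polynomial hierarchy collapses, that instance rules out every polynomial-time algorithm with free access to a MIP solver.

The dividing line differs from the one for the inner maximization. There are libraries for which this maximization is NP-hard, its relaxation is inexact, and the worst-case scenario depends on the first-stage decision, yet the method is always optimal. The reason is that the relaxation makes the same additive error at every undominated decision. Theorem 1 shows that the error is constant unless first-stage decisions can influence a Max-Cut structure in the inner problem. Theorem 3 gives a multi-stage dichotomy for blocks that are always feasible.

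Section 2 reviews the literature. Section 3 presents the model and its reformulation, and Section 4 gives the algorithm. Section 5 states the invariance theorem and the dichotomy. Section 6 contains applications and shows why independence is assumed. Section 7 treats multi-stage problems, and Section 8 concludes. The remaining proofs are in the electronic companion.

## 2. Literature review

Adjustable robust optimization was introduced by Ben-Tal et al. (2004). Its exact methods include Benders decomposition and column-and-constraint generation (Zeng and Zhao 2013). Dualizing a relaxation of the worst-case problem is a standard way to obtain a conservative model. Ardestani-Jaafari and Delage (2016) applied it to sums of piecewise linear functions and identified cases in which the relaxation is tight. Our optimality result does not require tightness.

A second line of work locates robust problems in the polynomial hierarchy. Woeginger (2021) explained why $\Sigma_2^p$-hardness is an obstacle to compact MIP formulations. Grüne and Wulf (2025) and Grüne et al. (2026) proved meta-theorems that lift many NP-complete problems to complete multilevel problems. Poss et al. (2026) classified general robust linear models by features such as whether their feasible sets and uncertainty sets are continuous or discrete. These results give sufficient conditions for hardness or treat unrestricted constraint matrices. They do not determine the complexity of a given library of blocks.

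The closest work is on valued constraint satisfaction. Thapper and Živný (2016) proved that optimizing a sum of finite-valued functions from a fixed language is either solved by the basic linear programming relaxation or NP-hard. Kolmogorov et al. (2017) treated hard constraints. These theorems concern a single optimizer. For alternating optimizers, Madelaine and Secouard (2018) proved a dichotomy on Boolean domains. We know of no earlier classification of the valued min-max problem on arbitrary finite domains.

We borrow several ideas. The geometric study of expressible unary functions and the Max-Cut obstruction come from Thapper and Živný (2016). Composing interactions between pairs of values follows Kolmogorov and Živný (2013). The representation of fractional solutions by graph covers is standard (Vontobel 2013), as is bounding gadgets by merging variables (Cohen et al. 2006). The new ingredient is the invariance of a nonzero integrality gap. Its proof does not use the earlier dichotomies.

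## 3. Model and reformulation

Fix a finite set $X$ of first-stage values and a finite set $U$ of local scenarios. A *block type* is a function
$$Q:X^p\times U^q\to\mathbb Q\cup\{+\infty\},\qquad p,q\ge 0.$$
The intended example is the value of a recourse block,
$$Q(a,t)=\min\{c^\top y : y\in\mathcal Y,\ Cy\le h-Aa-Bt\},$$
with $a$ and $t$ encoded by indicator vectors. Only the table of values of $Q$ matters. First-stage costs and constraints are types with $q=0$.

A *library* $\Gamma$ is a finite set of types that is closed under permuting or identifying arguments of the same kind, and under fixing arguments to constants. Every finite set of types has a finite closure. An instance is described by the following notation.

- $\mathcal J,\mathcal I,\mathcal K$: the index sets of first-stage variables, uncertain parameters and blocks.
- $Q_k\in\Gamma$ and $w_k\ge0$: the type and the rational weight of block $k$. We set $0\cdot\infty=\infty$.
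- $S_k$ and $T_k$: the lists of distinct first-stage variables and distinct parameters of block $k$.
- $A_Q$: the set of tuples $a$ for which $Q(a,t)$ is finite for all $t$.

The two-stage problem is
$$\text{(P1)}\qquad \min_{x\in X^{\mathcal J}}\Phi(x),\qquad \Phi(x)=\max_{u\in U^{\mathcal I}}\sum_{k\in\mathcal K}w_kQ_k(x_{S_k},u_{T_k}).$$
A decision $x$ is *feasible* if $\Phi(x)$ is finite, that is, if $x_{S_k}\in A_{Q_k}$ for all $k$. The decision version asks whether the optimum is at most a given $\theta$.

For feasible $x$, we relax the inner maximization using probability distributions $\mu_k$ on $U^{T_k}$ and $\nu_i$ on $U$:
$$\text{(P2)}\qquad \bar\Phi(x)=\max_{\mu,\nu}\ \sum_k\sum_t w_kQ_k(x_{S_k},t)\,\mu_k(t)$$
$$\sum_{t:\,t_i=b}\mu_k(t)=\nu_i(b)\qquad k\in\mathcal K,\ i\in T_k,\ b\in U. \tag{1}$$

Given sets $R_k\subseteq A_{Q_k}$, duality turns the minimization of $\bar\Phi(x)$ subject to $x_{S_k}\in R_k$ into a MIP of polynomial size:
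$$\text{(P3)}\qquad\min\ \sum_k\alpha_k+\sum_i\gamma_i$$
$$\alpha_k+\sum_{i\in T_k}\pi_{k,i,t_i}\ge w_k\sum_{a\in R_k}Q_k(a,t)\chi_{ka}\qquad k\in\mathcal K,\ t\in U^{T_k}$$
$$\gamma_i\ge\sum_{k:\,i\in T_k}\pi_{k,i,b}\qquad i\in\mathcal I,\ b\in U$$
$$\sum_{a\in R_k:\,a_j=c}\chi_{ka}=x_{jc}\qquad k\in\mathcal K,\ j\in S_k,\ c\in X$$
$$\sum_{a\in R_k}\chi_{ka}=1,\qquad \sum_{c\in X}x_{jc}=1\qquad k\in\mathcal K,\ j\in\mathcal J.$$
The binary variables $x_{jc}$ and $\chi_{ka}$ indicate $x_j=c$ and $x_{S_k}=a$. The other variables are free. Model (P3) is the first iteration of the heuristic of Hashemi Doulabi et al. (2021), in the case where each block records the local scenario of each of its parameters.

## 4. Solution method

### 4.1. Dominated first-stage tuples

All numbers in what follows are rational. A *cone* is a set $\mathcal D$ of functions on a finite set that contains the constants and is closed under nonnegative linear combinations. A member $\varphi$ is *interior* if $\varphi+\ell\in\mathcal D$ for all sufficiently small $\ell\in\operatorname{span}\mathcal D$. We use three elementary facts.

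- Interior members exist. One is the sum of a basis of the span chosen from $\mathcal D$.
- An interior member stays interior under positive scaling, addition of a member of $\mathcal D$, and small perturbations within the span.
- If $\varphi$ is interior and $\ell\in\operatorname{span}\mathcal D$, then $M\varphi+\ell\in\mathcal D$ for all large $M$.

A nonempty set $R\subseteq X^p$ is *definable* if it is the projection of the feasible set of some instance onto $x_1,\dots,x_p$. Let $\mathcal D_R$ consist of the functions
$$a\mapsto \text{constant}+\min\{\Phi(x):(x_1,\dots,x_p)=a\},\qquad a\in R,$$
arising from all such instances. This set is a cone, because we can scale weights and join instances that share only $x_1,\dots,x_p$.

Let $R^*$ be the set of tuples that minimize some interior member of $\mathcal D_R$. We call the tuples of $R\setminus R^*$ *dominated*. For the arities occurring in $\Gamma$, the map $R\mapsto R^*$ is a finite table that depends only on $\Gamma$.

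### 4.2. Relax-and-dualize algorithm

**Algorithm 1.**

1. Stop if the instance is infeasible. Otherwise, compute the projection $R_k$ of the feasible set onto $S_k$ for each $k$.
2. Look up $R_k^*$ for each $k$.
3. Solve (P3) with the sets $R_k^*$ to obtain $\hat x$.
4. Solve the inner maximization of (P1) for $\hat x$, and return $\hat x$ and $\Phi(\hat x)$.

Line 1 needs $O(|\mathcal K|)$ feasibility MIPs. If all blocks are finite-valued, it needs none, and the algorithm solves two MIPs in total. Line 4 is needed only to report the objective value.

## 5. Optimality conditions

### 5.1. Frustrated edges

Let $\Gamma_0\subseteq\Gamma$ consist of the functions $Q(a,\cdot)$ with $Q\in\Gamma$ and $a\in A_Q$. A function of uncertain parameters is *expressible* if it is obtained from a nonnegative combination of members of $\Gamma_0$ by maximizing over some parameters and adding a constant. Expressible functions are closed under nonnegative combinations, partial maximization and fixing arguments. We use the following notation.

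- $\mathcal C$: the cone of unary expressible functions.
- $L$ and $L^*$: the span of $\mathcal C$ and its dual space.
- $v_b\in L^*$: evaluation at $b\in U$.
- $U^\circ\subseteq U$: one representative for each extreme point of $\operatorname{conv}\{v_b:b\in U\}$.

**Observation 1.** *Every expressible function has the form $g(b_1,\dots,b_r)=g[v_{b_1},\dots,v_{b_r}]$ for a unique multilinear form $g[\cdot]$. Restricting the maximized parameters to $U^\circ$ changes neither a partial maximum of an expressible function nor the value of (P2).*

*Proof.* Fixing all but one argument of $g$ gives a member of $L$, so $g\in L^{\otimes r}$. The vectors $v_b$ span $L^*$, which gives uniqueness. Now replace every occurrence of a value $c\notin U^\circ$, independently, by a random $b\in U^\circ$ with $\mathbb E v_b=v_c$. This preserves constraints (1), and by multilinearity it preserves expected values. □

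In the two-stage analysis, parameters will therefore range over $U^\circ$.

An *edge* is a two-element set $\{b,b'\}$ that is the set of maximizers over $U^\circ$ of an interior member of $\mathcal C$. Its *directions* are $\pm(v_{b'}-v_b)$. The edge is *frustrated* if some binary expressible $g$ satisfies
$$g[d,d]=g(b,b)+g(b',b')-g(b,b')-g(b',b)<0,\qquad d=v_{b'}-v_b.$$
Thus a frustrated edge rewards two parameters for disagreeing, as in Max-Cut. Let $N\subseteq L^*$ be spanned by the directions of frustrated edges, and let $E\subseteq L^*$ be spanned by the directions of all other edges. These two subspaces may intersect nontrivially.

### 5.2. Invariance of the integrality gap

A function of several parameters is *regular* if it is an expressible function plus an interior member of $\mathcal C$ on each parameter. A *move* is a pair of distinct assignments $z,z'$ that are the only maximizers of some regular function. Its *increments* are the vectors $d_j=v_{z'_j}-v_{z_j}$. Lemmas 1–3 are the basis of the proof of Theorem 1.

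**Lemma 1.** *Let $d_1,d_2,d_3$ be edge directions, and let $g,g'$ be expressible with $g[d_1,d_2]\,g'[d_2,d_3]\ne0$. Then there is an expressible $g''$ such that $g''[d_1,d_3]$ has the sign of this product. Consequently, the form of any expressible function vanishes whenever one argument lies in $E$ and another lies in $N$.*

**Lemma 2.** *The nonzero increments of a move are edge directions. For any two of them, $d_j$ and $d_l$ with $j\ne l$, some expressible $g$ has $g[d_j,d_l]>0$. Either all the corresponding edges are frustrated or none is.*

We call a move *frustrated* in the first case and *unfrustrated* in the second.

**Lemma 3.** *Let $G$ and $G'$ be regular functions of the same parameters.*

*(a) Any two maximizers of $G$ are joined by a sequence of moves that visits only maximizers of $G$.*

*(b) Some maximizer of $G$ is joined to some maximizer of $G'$ by a possibly empty sequence of moves, each of which strictly increases $G'-G$.*

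For a sum $F=\sum_k f_k(u_{T_k})$, let $\operatorname{gap}(F)$ be the value of its relaxation (P2) minus $\max_uF(u)$.

**Theorem 1.** *Let $F^0=\sum_kf_k^0(u_{T_k})$ and $F^1=\sum_kf_k^1(u_{T_k})$, where all terms are nonnegative multiples of members of $\Gamma_0$. Suppose that no difference $f_k^1-f_k^0$ changes when one argument switches between the ends of a frustrated edge, whatever the other arguments are. Then $\operatorname{gap}(F^0)=\operatorname{gap}(F^1)$.*

If there are no frustrated edges, taking $F^0=0$ shows that the relaxation is exact. This special case is the tractability part of the theorem of Thapper and Živný (2016) for languages with constants.

### 5.3. The dichotomy

The following condition says that an undominated first-stage choice affects a frustrated edge.

**(H)** There are a type $Q\in\Gamma$ with $q=1$, a definable set $R\subseteq A_Q$ and a frustrated edge $\{b,b'\}$ such that $Q(a,b')-Q(a,b)$ is not constant for $a\in R^*$.

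The next lemma is used to extract a binary decision from this condition.

**Lemma 4.** *Let $\mathcal D$ be a cone. Suppose that $\kappa\in\operatorname{span}\mathcal D$ is not constant on the union of the sets of minimizers of interior members. Then some interior member has a set of minimizers $T$ on which $\kappa$ is not constant and every function in $\operatorname{span}\mathcal D$ is an affine function of $\kappa$.*

**Theorem 2.** *Let $\Gamma$ be a library, and consider (P1) over $\Gamma$.*

*(a) Suppose that (H) fails. In every feasible instance, the set $\mathcal X^*=\{x:x_{S_k}\in R_k^*\text{ for all }k\}$ contains an optimal decision, and $\bar\Phi-\Phi$ is constant on $\mathcal X^*$. Hence Algorithm 1 is exact, and the decision problem is in $\mathrm P^{\mathrm{NP}}$.*

*(b) Suppose that (H) holds. Then the decision problem is $\Sigma_2^p$-complete. For some $\varepsilon>0$ depending on $\Gamma$, it is $\Sigma_2^p$-hard to distinguish an optimum of at most $\theta$ from an optimum of at least $\theta+\varepsilon|\mathcal K|$. This holds for feasible instances with weights in a fixed finite set.*

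*(c) Given the tables of $\Gamma$, condition (H) is decidable and the map $R\mapsto R^*$ is computable.*

If block values are nonnegative, the optima in (b) lie between $0$ and $O(|\mathcal K|)$. So, for some $\varepsilon'>0$, no polynomial-time algorithm with a MIP oracle finds $(1+\varepsilon')$-optimal decisions unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

The criterion simplifies when arbitrary costs on single variables are available.

**Corollary 1.** *Suppose that $\Gamma$ contains the indicator function of every element of $X$ and of every element of $U$. Then no tuple is dominated. Moreover, (H) holds if and only if a frustrated edge exists and some type $Q$ is not of the form $Q'(a)+Q''(t)$ on $A_Q\times U^q$.*

## 6. Applications

### 6.1. A nurse staffing library

Let $X=U=\{0,1\}$ and $0<c_1<c_2$. A shift has at most two patients, each present in one of two local scenarios. One nurse can be booked in advance at cost $c_1$, and each uncovered patient costs $c_2$. The library is the closure of the types
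$$c_1x+c_2\big(l(u)+l'(u')-x\big)^+,\qquad l,l'\in\{u\mapsto u,\ u\mapsto1-u\}.$$
Fixing arguments gives unary functions of $x$ and of $u$ with slopes of both signs. Hence neither value of $x$ is dominated, and $\{0,1\}$ is an edge. The function $c_1+c_2u(1-u')$ frustrates it.

For $Q(x,u)=c_1x+c_2(u-x)^+$, the difference $Q(x,1)-Q(x,0)$ equals $c_2(1-x)$. Thus (H) holds, and the problem is $\Sigma_2^p$-complete for every fixed ratio $c_2/c_1>1$. Unlike the nurse planning model of Hashemi Doulabi et al. (2021), this model does not require a stay to consist of consecutive shifts.

### 6.2. An exactly solved library with an NP-hard inner problem

Let $X=\{0,1\}$ and $U=\{0,1,2\}$. Write $t=\mathbf 1[u\ge1]$ and $s=\mathbf 1[u=2]$, with primes for a second parameter. Take any finite set of first-stage costs and constraints, together with
$$xs+t,\qquad ss'+t+t',\qquad -tt'-s-s',\qquad -s,\qquad \pm(s+t).$$
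For any graph, the inner problem can maximize $\sum_it_i-\sum_{ij}(t_it_j+s_i+s_j)$, where the second sum is over adjacent pairs. Its optimum is the independence number. On a triangle the optimum is $1$ and the relaxation has value $3/2$.

Nevertheless, (H) fails. Treat $s$ and $t$ as independent bits. Replacing the impossible state $(s,t)=(1,0)$ by $(0,1)$ decreases no term. Every expressible function is therefore a function of the $t$-bits plus a supermodular function of the $s$-bits. The same replacement gives $\psi(0)+\psi(2)\le2\psi(1)$ for all $\psi\in\mathcal C$.

It follows that $\{0,2\}$ is not an edge and $\{1,2\}$ is not frustrated. Along $\{0,1\}$, the change in $xs+t$ does not depend on $x$. Algorithm 1 is therefore exact.

### 6.3. Dependent local scenarios

The dichotomy does not extend in this form to hard constraints among parameters. Let $X=\{0,1\}$ and $U=\{0,1,*\}$. Allow constraints requiring a triple of parameters to be $(*,*,*)$ or $(b,b',b\oplus b')$ with $b,b'\in\{0,1\}$. Take the blocks $\mathbf 1[u=1]$, $x\mathbf 1[u=*]$ and $1-x$.

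In each connected component of the constraints, either all parameters equal $*$ or none does. The first option has a cost that is affine in $x$. The worst cost of the second is independent of $x$ and can be found by one MIP. The problem is thus in $\mathrm P^{\mathrm{NP}}$.

Now place parameters on the vertices and sides of a triangle, with one constraint $(u_i,u_j,u_{ij})$ per side. Use the objective
$$\sum_{ij}\mathbf 1[u_{ij}=1]+3x\,\mathbf 1[u_1=*]+\tfrac12(1-x).$$
The true costs of $x=0$ and $x=1$ are $5/2$ and $3$. The relaxation, with a distribution on the allowed triples for each constraint, gives $7/2$ and $3$. It selects the wrong decision.

## 7. Multi-stage problems

A multi-stage instance is an instance of (P1) together with a total order on its decisions and parameters. Values are chosen in this order and are observed by both sides. The decision maker minimizes the sum of the blocks, and the adversary maximizes it.

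**Theorem 3.** *Let $\Gamma$ be a library whose types take only finite values. Then at least one of the following holds.*

*(a) The value of every instance is independent of the order. In particular, fixing all decisions $x$ in advance is optimal.*

*(b) Deciding whether the value of a multi-stage instance is at most $\theta$ is PSPACE-complete.*

## 8. Conclusion

For a fixed finite library with constants and independent local scenarios, either one dualized relaxation identifies an optimal decision after dominated tuples are deleted, or the two-stage problem is $\Sigma_2^p$-complete. For finite-valued libraries, any dependence of the value on the order of information makes the multi-stage problem PSPACE-complete. Our classification does not cover blocks of unbounded arity or uncertainty sets with hard constraints, including budgets. Section 6.3 shows that constrained uncertainty sets require further algorithms.

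---

# Electronic Companion

## EC.1. Proof of Lemma 1

Encode the ends of the three edges by $s_1,s_2,s_3\in\{-1,1\}$, so that each direction points from $-1$ to $1$. Let $\sigma$ and $\sigma'$ be the signs of $g[d_1,d_2]$ and $g'[d_2,d_3]$. After positive scaling, we have $g=\sigma s_1s_2$ and $g'=\sigma's_2s_3$ on these edges, up to affine terms.

Let $\psi$ be an interior function whose maximizers form the middle edge. Since $d_2\ne0$, some $\ell\in L$ cancels the terms linear in $s_2$. Define
$$g''(z_1,z_3)=\max_{z_2}\big(g(z_1,z_2)+g'(z_2,z_3)+M\psi(z_2)+\ell(z_2)\big).$$
For large $M$, this function is expressible and the maximum is attained on the middle edge. On the outer edges it equals $|\sigma s_1+\sigma's_3|=1+\sigma\sigma's_1s_3$, up to affine terms. This proves the first statement.

Now suppose that $g[d_1,d_2]\neq0$ and that $d_2$ is frustrated. Compose $g$, a function that is negative on $(d_2,d_2)$, and the transpose of $g$. The result is negative on $(d_1,d_1)$, so $d_1$ is frustrated. Hence binary expressible forms vanish on $E\times N$ and, by transposition, on $N\times E$. For higher arity, fix the other arguments to constants and use the fact that the vectors $v_b$ span $L^*$. □

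## EC.2. Proof of Lemma 2

Let $z$ and $z'$ be the only maximizers of a regular function. Maximizing over all parameters except $j$ gives an interior member of $\mathcal C$ with maximizers $\{z_j,z'_j\}$. So a nonzero $d_j$ is an edge direction.

Maximizing over all parameters except $j$ and $l$ gives an expressible $g$ whose only maximizers are $(z_j,z_l)$ and $(z'_j,z'_l)$. If both increments are nonzero, then
$$g[d_j,d_l]=g(z_j,z_l)+g(z'_j,z'_l)-g(z_j,z'_l)-g(z'_j,z_l)>0.$$
The last statement follows from Lemma 1. □

## EC.3. Proof of Lemma 3

Write $v(z)=(v_{z_j})_j$. Distinct assignments give distinct extreme points of a product of polytopes, so no three of these vectors are collinear. The linear functions of $v(z)$ are exactly the sums $\ell(z)=\sum_j\ell_j(z_j)$ with $\ell_j\in L$.

(a) Consider the convex hull of the vectors of the maximizers of $G$. Each of these vectors is a vertex. Each one-dimensional face is exposed by some $\ell$. For small $\epsilon>0$, the function $G+\epsilon\ell$ is regular, and its only maximizers are the two ends of that face. The claim follows because the graph of a polytope is connected.

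(b) Let $G_\tau=(1-\tau)G+\tau G'$. A tie among three given assignments in $G_\tau+\ell$ imposes two independent linear equations on $\ell$, with right-hand sides affine in $\tau$. The $\ell$ for which this tie occurs at some $\tau$ therefore lie in a hyperplane. The same is true of a tie between two given assignments at $\tau=0$ or at $\tau=1$.

Choose $\ell$ outside these finitely many hyperplanes. Take it so small that $G+\ell$ and $G'+\ell$ are regular and that their maximizers also maximize $G$ and $G'$, respectively. Now follow the upper envelope of the affine functions $\tau\mapsto G_\tau(z)+\ell(z)$ from $0$ to $1$. At each breakpoint the regular function $G_\tau+\ell$ has exactly two maximizers, and the slope $(G'-G)(z)$ strictly increases. □

## EC.4. Proof of Theorem 1

**Step 1: Reduction to a generic point.** Put $\delta_k=f_k^1-f_k^0$ and $f_k^\lambda=f_k^0+\lambda\delta_k$. For $\lambda\in[0,1]$ and $\psi\in L^{\mathcal I}$, consider the objective
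$$\sum_kf_k^\lambda(u_{T_k})+\sum_i\psi_i(u_i).$$
Let $V(\lambda,\psi)$ be its maximum. Let $\bar V(\lambda,\psi)$ be the value of its relaxation, in which $\psi_i$ is averaged over $\nu_i$.

Each assignment, and each vertex of the feasible polytope of (P2), gives an affine function of $(\lambda,\psi)$. Call a point *generic* if distinct functions in this finite list take distinct values there. There are generic points at which $\psi$ is arbitrarily small and every $\psi_i$ is interior. For such a $\psi$, all but finitely many $\lambda$ give generic points.

It suffices to show that $V$ and $\bar V$ have the same slope in $\lambda$ at these points. Indeed, $\bar V-V$ is then constant in $\lambda$, and letting $\psi\to0$ proves the theorem.

Fix such a point. Comparing coefficients of $\psi$ gives two facts:

- The maximizing assignment $u^*$ is unique.
- For each $i$, all optimal solutions of the relaxation have the same mean $\sum_b\nu_i(b)v_b$.

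The slope of $V$ is $\sum_k\delta_k(u^*_{T_k})$. The slope of $\bar V$ is $\sum_k\sum_t\mu_k(t)\delta_k(t)$ for any optimal $(\mu,\nu)$. By hypothesis, the multilinear form of $\delta_k$ vanishes when any argument lies in $N$. It is therefore enough to find an optimal solution with
$$v_b-v_{u_i^*}\in N\qquad\text{for all } i \text{ and all } b\in\operatorname{supp}\nu_i. \tag{2}$$

**Step 2: Optimal relaxed solutions are integral modulo $N$.** Let $(\mu,\nu)$ be any rational optimal solution. We claim that
$$v_b-v_c\in N\qquad\text{for all } i\text{ and all } b,c\in\operatorname{supp}\nu_i. \tag{3}$$
Introduce a parameter $z_{ibc}$ of mass $\omega_{ibc}=\nu_i(b)\nu_i(c)$ for each such triple. Define the regular function
$$J(z)=\sum_k\ \sum_{t,t'\in\operatorname{supp}\mu_k}\mu_k(t)\mu_k(t')\,f_k^\lambda\big((z_{i,t_i,t'_i})_{i\in T_k}\big)+\sum_{i,b,c}\omega_{ibc}\psi_i(z_{ibc}).$$
For any assignment $z$, the images of $\mu_k\otimes\mu_k$ and $\nu_i\otimes\nu_i$ under $z$ form a feasible relaxed solution of value $J(z)$. The two assignments $z_{ibc}=b$ and $z_{ibc}=c$ both reproduce $(\mu,\nu)$. Hence both maximize $J$, and every maximizer of $J$ gives an optimal relaxed solution.

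Consider a move between two maximizers of $J$. Since the means agree, its increments satisfy
$$\sum_{b,c}\omega_{ibc}\,d_{ibc}=0\qquad\text{for every } i. \tag{4}$$
Take a nonzero increment $d$. By (4), another parameter with the same index $i$ has a nonzero increment $d'$. Lemma 2 gives $g$ with $g[d,d']>0$. Applying the linear function $g[d,\cdot]$ to (4) yields an increment $d''$ with $g[d,d'']<0$.

If $d''$ belongs to the same parameter as $d$, then $d$ is frustrated. Otherwise, Lemma 2 gives $g'$ with $g'[d'',d]>0$, and Lemma 1 again shows that $d$ is frustrated. Thus every move between maximizers of $J$ has all its increments in $N$. Applying Lemma 3(a) to the two assignments above proves (3).

**Step 3: Two covers of the instance.** Let $r$ be a common denominator of an optimal vertex $(\mu,\nu)$. Introduce parameters $z_{ij}$ for $i\in\mathcal I$ and $j=1,\dots,r$. Choose an assignment $\hat z$ such that $\hat z_{i1},\dots,\hat z_{ir}$ have empirical distribution $\nu_i$. For each $k$, list $r$ tuples with empirical distribution $\mu_k$. By (1), there are permutations $\rho_{ki}$ for which the $j$-th tuple is $(\hat z_{i,\rho_{ki}(j)})_{i\in T_k}$. Define
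$$G(z)=\sum_{k,j}f_k^\lambda\big((z_{i,\rho_{ki}(j)})_{i\in T_k}\big)+\sum_{i,j}\psi_i(z_{ij}),$$
and define $G'$ in the same way with identity permutations. Both functions are regular.

The empirical distributions of any $z$ form a feasible relaxed solution of value $G(z)/r$, and $\hat z$ attains the relaxed optimum. So every maximizer of $G$ gives a rational optimal relaxed solution. The function $G'$ consists of $r$ disjoint copies of the instance, and its unique maximizer is $z_{ij}=u_i^*$.

By Lemma 3(b), there is a sequence of moves $z^0,\dots,z^H$ from a maximizer of $G$ to this assignment, along which $D=G'-G$ strictly increases.

**Step 4: All these moves are frustrated.** Extend $D$ to arrays $y=(y_{ij})$ of vectors in $L^*$ through the multilinear forms of its terms. Call an array *uniform* if $y_{ij}$ does not depend on $j$. The array $y^*=v(z^H)$ is uniform.

If an array is uniform, or differs from a uniform array in one entry, then each block sees the same multiset of argument tuples in $G$ and in $G'$. So $D$ vanishes on such arrays. For arrays $e$ over $E$ and $n$ over $N$, Lemma 1 removes all mixed terms from the multilinear expansion, which gives
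$$D(y^*+e+n)=D(y^*+e)+D(y^*+n). \tag{5}$$
Applying (5) one entry at a time gives
$$D(y^*+\zeta)=0\qquad\text{for every array }\zeta\text{ over }E\cap N. \tag{6}$$

Choose a subspace $E'\subseteq E$ with $E+N=E'\oplus N$. By Lemma 2, we can write uniquely $v(z^h)=y^*+e^h+n^h$, with $e^h$ over $E'$ and $n^h$ over $N$. Define the potential
$$P_h=D(y^*+e^h).$$
A frustrated move leaves $e^h$, and hence $P_h$, unchanged.

An unfrustrated move has an increment array $d$ over $E$, and $e^h+d=e^{h+1}+\zeta$ for some $\zeta$ over $E\cap N$. By (5) and (6),
$$0<D(z^{h+1})-D(z^h)=D(y^*+e^h+d)-D(y^*+e^h)=P_{h+1}-P_h.$$
So the potential never decreases, and it strictly increases at every unfrustrated move.

We have $P_H=0$ because $e^H=0$. Applying (3) to the relaxed solution given by $z^0$ shows that $e^0$ is uniform, so $P_0=0$ as well. Hence no move is unfrustrated, and $e^0=e^H=0$. The relaxed solution given by $z^0$ therefore satisfies (2). □

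## EC.5. Proof of Lemma 4

Choose interior members $\varphi_0,\varphi_1$ with minimizers $a,a'$ such that $\kappa(a)\neq\kappa(a')$. Along the segment from $\varphi_0$ to $\varphi_1$, the set of minimizers is constant between finitely many breakpoints. At a breakpoint or endpoint, it contains the minimizers on the adjacent intervals. If $\kappa$ were constant on each of these sets, we would have $\kappa(a)=\kappa(a')$. So $\kappa$ is not constant on the minimizers of some interior $\varphi$.

Map these minimizers into the dual of $\operatorname{span}\mathcal D$ by evaluation. The linear function $\kappa$ is not constant on their convex hull, so it is not constant on some one-dimensional face. A small perturbation of $\varphi$ within the span leaves as minimizers exactly the points mapped to that face. On this face, every linear function is an affine function of $\kappa$. □

## EC.6. Proof of Theorem 2

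**Proof of (a).** Each $R_k$ is definable by the instance itself. Choose an interior $\varphi_k\in\mathcal D_{R_k}$, and add $\epsilon\varphi_k(x_{S_k})$ to the instance for every $k$, using private auxiliary variables and parameters. The feasible values of the original variables do not change. For small $\epsilon>0$, an optimal $x$ of the enlarged instance is optimal for the original one. Its tuple $x_{S_k}$ minimizes $\epsilon\varphi_k$ plus a member of $\mathcal D_{R_k}$, and this sum is interior. Hence $x\in\mathcal X^*$.

Now let $x^0,x^1\in\mathcal X^*$, and put $f_k^s=w_kQ_k(x^s_{S_k},\cdot)$ for $s=0,1$. Fixing all but one parameter of $Q_k$ gives a type $Q\in\Gamma$ with $R_k\subseteq A_Q$. Since (H) fails, $f_k^1-f_k^0$ is unchanged along every frustrated edge. Theorem 1 gives
$$\bar\Phi(x^0)-\Phi(x^0)=\bar\Phi(x^1)-\Phi(x^1).$$
Thus $\bar\Phi$ and $\Phi$ have the same minimizers over $\mathcal X^*$, and Line 3 finds one. Every line of Algorithm 1 runs in polynomial time with an NP oracle.

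**Proof of (b).** Membership in $\Sigma_2^p$ is immediate. For hardness, take $Q$, $R$ and $\{b,b'\}$ from (H).

*Binary choices.* Let $\psi\in\mathcal C$ be interior with maximizers $\{b,b'\}$, and let $g$ frustrate this edge. Choose $\beta\in L$ with $\beta(b)=0$ and $\beta(b')=1$.

Adding one block to a zero-weight instance that defines $R$ shows that $Q(\cdot,b)$ and $Q(\cdot,b')$ belong to $\mathcal D_R$. Apply Lemma 4 to $\kappa=Q(\cdot,b')-Q(\cdot,b)$ to obtain an interior $\varphi$ with minimizers $T$. Write $\kappa=\kappa_0+c\,\xi$, where $c>0$ and $\xi$ has minimum $0$ and maximum $1$ on $T$. For $a\in R$ and $u\in\{b,b'\}$,
$$Q(a,u)=Q(a,b)+\kappa_0\beta(u)+c\,\xi(a)\beta(u). \tag{7}$$
For large $M$, the function
$$a\mapsto\max_u\big(Q(a,u)+M\psi(u)-(\kappa_0+c/2)\beta(u)\big)$$
belongs to $\mathcal D_R$ and equals $M\psi(b)+Q(a,b)+c(\xi(a)-\tfrac12)^+$. By Lemma 4, $(\xi-\tfrac12)^+$ is therefore affine in $\xi$ on $T$. Its values at $0$ and $1$ force it to equal $\xi/2$, so $\xi(T)=\{0,1\}$.

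*Simulation of quadratic games.* Call a quadratic polynomial in minimizing bits $\xi_j$ and maximizing bits $\beta_l$ *admissible* if it is a sum of terms $+\xi_j\beta_l$, terms $-\beta_l\beta_{l'}$ with $l\ne l'$, and an affine function. Suppose that its coefficients are bounded integers and that each bit occurs in boundedly many terms.

Represent each $\xi_j$ by a fresh tuple of first-stage variables, and each $\beta_l$ by a fresh parameter. Implement $\xi_j\beta_l$ by $Q/c$, and implement $-\beta_l\beta_{l'}$ by a positive multiple of $g$. By (7) and Lemma 4, these implementations are correct on $T$ and $\{b,b'\}$ up to affine terms.

Put $M\varphi+c_j\xi\in\mathcal D_R$ on each tuple and $M\psi+c'_l\beta\in\mathcal C$ on each parameter. Choose $c_j$ and $c'_l$ to produce the intended linear terms. Realize every function with private auxiliary variables and parameters, which can then be optimized separately.

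Take $M$ large compared with the other terms on any one tuple or parameter. Replacing a value in $U^\circ\setminus\{b,b'\}$ by $b$ then increases the objective, whatever the other values are. Likewise, replacing a tuple in $R\setminus T$ by one in $T$ decreases it. The optimum of the instance thus equals the min-max value of the polynomial plus a known constant.

The same constant $M$ works throughout, and the coefficients $c_j,c'_l$ range over a finite set. So the instance is feasible, has linear size, and uses a fixed finite set of weights.

*Reduction.* Haviv et al. (2007) proved the following for some constants $B$ and $\varepsilon_0>0$. Given a $\forall\exists$ 3-CNF formula with $m$ clauses and at most $B$ occurrences of each variable, it is $\Pi_2^p$-hard to distinguish two cases:

- Every assignment of the universal variables extends to one satisfying all $m$ clauses.
- Some assignment of the universal variables has no extension satisfying more than $(1-\varepsilon_0)m$ clauses.

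Represent universal variables by minimizing bits $\xi$ and existential variables by maximizing bits $\eta$. Give each literal occurrence $o$ a maximizing bit $\beta_o$, and form
$$\sum_o\beta_o\cdot(\text{value of literal }o)-\sum_{\{o,o'\}\text{ in one clause}}\beta_o\beta_{o'}. \tag{8}$$
If $j$ bits of a clause equal $1$, the clause contributes at most $j-\binom j2\le1$. It can contribute $1$ if it is satisfied, and its best contribution is $0$ otherwise. Hence the maximum of (8) over the $\beta_o$ is the number of satisfied clauses.

Remove each product with an inadmissible sign by using a fresh maximizing bit $\beta'$:
$$-\xi\beta=\max_{\beta'}\beta'(\xi-\beta)-\xi,\qquad \eta\beta=\max_{\beta'}\beta'(1-\eta-\beta)+\eta+\beta-1.$$
The result is admissible, with bounded coefficients and occurrences. Its min-max value is $m$ in the first case and at most $(1-\varepsilon_0)m$ in the second. The simulating instance has $O(m)$ blocks, which proves (b).

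**Proof of (c).** Consider an expressible function of arity at most two. For each argument tuple, choose an optimal assignment of the auxiliary parameters. Merge the auxiliary parameters that agree in all chosen assignments. The function is unchanged, and at most $|U|^{|U|^2}$ auxiliary parameters remain.

For a member of $\mathcal D_R$, the same operation leaves at most $|X|^{|R|}$ auxiliary first-stage variables and preserves the projection $R$. Next, choose a worst case for each of the boundedly many feasible decisions, and merge the parameters that agree in all of them. This preserves $\Phi$ on feasible decisions, but it may enlarge the feasible set. To restore that set, add one zero-weight block on fresh parameters for each pair of a type and a first-stage list that occurred before this merging. There are boundedly many such pairs. Finally, combine identical blocks by adding their weights.

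Each of these families of functions thus comes from a computable finite list of instance patterns with variable weights. For a fixed pattern, the feasible set is fixed and the function values are minima of maxima of linear forms in the weights. The families are therefore effectively definable in linear rational arithmetic, which is decidable (Ferrante and Rackoff 1975).

Spans, interior members, extreme points, edges, frustrated edges and the sets $R^*$ are definable from these families in the same theory. Only finitely many choices of $Q$, $R$ and $\{b,b'\}$ remain to be checked. □

## EC.7. Proof of Corollary 1

For $a\in R$, the function $\sum_j\mathbf 1[x_j\ne a_j]$ belongs to $\mathcal D_R$ and has $a$ as its only minimizer. Adding a small interior member shows that $a\in R^*$.

The two stated conditions are clearly necessary for (H). For sufficiency, note that $\mathcal C=\mathbb Q^U$, so every pair of values is an edge. Let $g[d,d]<0$ for an edge direction $d$. The function $b\mapsto g[d,v_b]$ is not constant, and by Lemma 1 every pair on which it differs is frustrated. The frustrated edges therefore form a connected graph on $U$.

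If $Q$ is not separable, then $Q(a',\cdot)-Q(a,\cdot)$ is not constant for some $a,a'\in A_Q$. It remains nonconstant after suitably fixing all but one parameter. It then changes along some frustrated edge, so (H) holds with the definable set $R=A_Q$. □

## EC.8. Proof of Theorem 3

Let $\mathcal G$ be the closure of $\Gamma$ and the constants under nonnegative combinations, minimization over a decision, and maximization over a parameter. Up to a constant, each member is the value of a fixed subgame played on private variables after its arguments have been chosen. Sums are realized by playing the subgames one after another. The family $\mathcal G$ is closed under fixing arguments.

Let $\mathcal G_X$ and $\mathcal G_U$ be its cones of unary functions on $X$ and on $U$. Let $X^\bullet$ collect the minimizers of interior members of $\mathcal G_X$, and let $U^\bullet$ collect the maximizers of interior members of $\mathcal G_U$.

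**Case 1)** Every $Q\in\Gamma$ with $p=q=1$ satisfies
$$Q(a,b)+Q(a',b')=Q(a,b')+Q(a',b)\qquad\text{for all }a,a'\in X^\bullet,\ b,b'\in U^\bullet. \tag{9}$$
Adding a small interior member shows that every function in $\mathcal G_X$ has a minimizer in $X^\bullet$. Similarly, every function in $\mathcal G_U$ has a maximizer in $U^\bullet$. At any position of a game, the continuation value as a function of the current variable belongs to one of these cones. By backward induction, restricting the domains to $X^\bullet$ and $U^\bullet$ preserves the value under every order.

Since $\Gamma$ is closed under fixing arguments, (9) implies that each block is a function of $x$ plus a function of $u$ on the restricted domains. The value is then a minimum over $x$ plus a maximum over $u$, whatever the order. This proves (a).

**Case 2)** Equation (9) fails for some $Q,a,a',b,b'$. Apply Lemma 4 to $\mathcal G_X$ and $\kappa=Q(\cdot,b')-Q(\cdot,b)$. This gives an interior $\varphi$ with minimizers $T$. Rescale $\kappa$ affinely to a function $\xi$ with $\xi(T)\subseteq[0,1]$, $\xi(a_0)=0$ and $\xi(a_1)=1$ for some $a_0,a_1\in T$.

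The function $\kappa'=Q(a_1,\cdot)-Q(a_0,\cdot)$ differs at $b$ and $b'$. Lemma 4, applied to $-\mathcal G_U$, gives an interior $\psi\in\mathcal G_U$ with maximizers $T'$. Write $\kappa'=\kappa'_0+c\beta$, with $c>0$ and $\{0,1\}\subseteq\beta(T')\subseteq[0,1]$. On $T\times T'$,
$$Q(x,u)=Q(a_0,u)+\xi(x)\kappa'(u)=c\,\xi(x)\beta(u)+\text{affine terms in }\xi\text{ and }\beta.$$

Large multiples of $\varphi$ and $\psi$ restrict variables to $T$ and $T'$ and make arbitrary linear terms available. Optimizing over one variable shows that $(\xi-\frac12)^+$ is the restriction to $T$ of a member of $\operatorname{span}\mathcal G_X$. In the same way, $\min(0,\beta-\frac12)$ is the restriction to $T'$ of a member of $\operatorname{span}\mathcal G_U$. Both must be affine, so $\xi(T)=\beta(T')=\{0,1\}$.

The identity
$$\min_{\xi\in\{0,1\}}\xi(\beta+\beta'-1)=-\beta\beta'+\beta+\beta'-1$$
now supplies negative products of maximizing bits. Hence every admissible polynomial can be simulated as in EC.6. Without a bound on occurrences, a polynomially large $M$ suffices. The restrictions to $T$ and $T'$ remain valid under any order of the bits, because the replacements used there improve the payoff for all values of the other bits.

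Apply construction (8) to an arbitrary quantified 3-CNF formula with $m$ clauses. Play its variables in the order of the prefix, then the additional maximizing bits, and then the private subgames. Up to a known constant, the value is $m$ if the formula is true and at most $m-1$ otherwise. Deciding such formulas is PSPACE-complete (Stockmeyer and Meyer 1973), and PSPACE is closed under complement. The game can be evaluated by depth-first search in polynomial space, which proves (b). □
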